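# Split-Rotation Simulator for Quantum Circuits with Sign-Symmetric Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Pauli-path simulator (SPPS) of Zhang et al. gives unbiased gradients for an $n$-qubit circuit with $L$ Pauli rotations. Its cost is governed by $\kappa(\theta)=\prod_j(1+|\sin 2\theta_j|)$, which for small angles is exponential in $\|\theta\|_1$. We study how far this can be improved when the angles have independent, uniformly random signs, for circuits with arbitrary Clifford gates, a stabilizer input and a Pauli observable. We construct an unbiased gradient estimator whose sign-averaged variance is governed by $\exp(\|\theta\|_2^2)$ instead. It reaches inverse-polynomial mean-square error in expected polynomial time whenever $\|\theta\|_2^2=O(\log L)$. For angles of size $L^{-1/2}$, where $\kappa=e^{\Theta(\sqrt L)}$, the best earlier guarantee at this accuracy was quasi-polynomial.

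We also prove two lower bounds. For angles $\pm L^{-1/2}$ and error $1/L$, every sign-independent selection and reweighting of Pauli paths needs superpolynomially many strings on some circuit. Among sign-oblivious linear simulators in any representation, a class containing both SPPS and ours, the exponent $\|\theta\|_2^2$ is optimal up to a constant factor if the remaining cost is polynomial in circuit size and inverse error.

## 1 Introduction

Classical simulators set the baseline against which variational quantum algorithms are judged. Pauli-based simulation (PBS) is well suited to this role because Clifford gates, however entangling, do not increase the number of terms it tracks [1, 2]. Zhang et al. [3] recently developed PBS for optimization. Their simulator, SPPS, estimates a gradient to error $\epsilon$ from $\tilde O((1+2a)^L\kappa(\theta)L/(a\epsilon^2))$ sampled paths, where $a>0$ is a smoothing parameter. They associate exponential growth of $\kappa$ with the general hardness of quantum simulation.

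This guarantee can become exponential before training starts. Small random angles are a standard remedy for barren plateaus [4], and several trainability guarantees apply to angles of size $L^{-1/2}$ (see [5]). At that scale, $\kappa=e^{\Theta(\sqrt L)}$. Gate-by-gate quasiprobability and stabilizer decompositions change only the constant in this exponent [6, 7, 8]. Exponential variance of path sampling is proved for an explicit circuit family in [9].

Truncation is the established alternative [10]. The closest earlier result is that of Lerch et al. [5], who obtain runtime $L^{O(\log(1/\epsilon))}$ for independent uniform angles of size $O(L^{-1/2})$ and constant failure probability. They allow any input with computable Pauli expectations. Their runtime is quasi-polynomial at inverse-polynomial accuracy, as is that of [11] for locally scrambling circuits. Such accuracy matters for gradients: constant Euclidean error already means a typical error of $O(L^{-1/2})$ per component.

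The question is therefore what should replace $\kappa$ when the signs of the angles are random. We answer it for stabilizer inputs with the split-rotation simulator (SRS). SRS applies each rotation with a doubled angle to only one side of the density matrix, so each sign enters a sample at most once. The contributions of unlikely basis states then cancel, and short lists of basis states suffice. This replaces $\|\theta\|_1$ by $\|\theta\|_2^2$ in the exponent.

Several ingredients are borrowed. Sampling different bras and kets is used in stochastic Liouville methods [12] and in the dyadic frame simulator [8]. Orthogonality of paths under random parameters underlies [5, 11]. We choose lists by the Misra–Gries rule [13, 14] and remove bias by the method of Rhee and Glynn [15]. Our second lower bound uses Nisan's rank method [16].

## 2 Method

Let $U(\theta)$ consist of Clifford gates and $L$ rotations $R_{P_j}(\theta_j)=e^{-i\theta_jP_j/2}$, each with its own parameter. For a pure stabilizer state $\rho$ and a Pauli observable $O$, the objective and its Pauli-path expansion are

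$$f(\theta)=\mathrm{Tr}[OU(\theta)\rho U(\theta)^\dagger]=\sum_\omega h_\omega(\theta).$$

Write $g_0=f$ and $g_j=\partial_jf$. We consider parameters

$$\theta_j=s_j\delta_j+\mu_j,\qquad |\mu_j|\le r_j. \tag{1}$$

Here $\delta_j,r_j\ge0$ are fixed and $s$ is uniform on $\{\pm1\}^L$. The offset $\mu$ models the displacement caused by training. It may depend arbitrarily on $s$ and on earlier calls to the simulator.

Multiples of $\pi/2$ can be absorbed into the Clifford gates. Every parameter vector thus belongs to a family (1) with $r=0$ and $\delta_j\le\pi/4$, and $\kappa$ is constant on that family.

Throughout, *error* means root-mean-square error over the signs and the simulator's randomness. Runtimes use unit-cost arithmetic and exclude one polynomial-time Clifford preprocessing step.

We begin with a negative result for PBS. A *path estimator* is a sum $\sum_\omega z_\omega h_\omega(\theta)$ whose random weights $z_\omega$ are independent of $s$. Its *size* is the expected number of distinct final Pauli strings among paths with $z_\omega\ne0$.

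**Theorem 1 (Barrier for Pauli paths).** *For each $L\ge2$ there is a circuit with $\delta_j=L^{-1/2}$ and $r=0$ such that, for every even $k$ with $2\le k\le L$, any path estimator of $f$ with squared error at most $\frac18(2k)^{-k}$ has size at least $\frac12\binom Lk$. In particular, error $1/L$ requires size $L^{\Omega(\log L/\log\log L)}$.*

In this circuit, paths never merge and coefficient magnitudes do not depend on $s$. The theorem therefore covers coefficient, frequency and weight truncation, their randomized versions, and SPPS with a fixed sample budget.

The positive result is stated in terms of

$$K=\prod_{j=1}^L(2-\cos\delta_j)^2(1+r_j/2)^4\le\exp\big(\|\delta\|_2^2+2\|r\|_1\big). \tag{2}$$

**Theorem 2 (Guarantee of SRS).** *The following hold for every circuit above with parameters (1).*

*(a) In expected time $O(n^2L)$, SRS returns $Y_0,\dots,Y_L$ with*

$$\mathbb E[Y_j\mid s,\mu]=g_j(\theta),\qquad \mathbb E\,Y_j^2\le12(n+1)K.$$

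*Hence $\lceil12(n+1)LK/\epsilon^2\rceil$ samples give an unbiased gradient with Euclidean error at most $\epsilon$.*

*(b) If bias is allowed, all of $g_0,\dots,g_L$ can be estimated, each with error at most $\epsilon\in(0,1)$, in total expected time $O(nLK\epsilon^{-2}\log^2(2K/\epsilon))$.*

Unbiasedness holds for every sign vector, while the variance bound is an average over signs. There is no restriction on depth, geometry or Pauli weight, and no smoothing parameter. When $r=0$ and $\delta_j\le\pi/4$, we have $K\le\kappa$, because $2-\cos t\le\cos t+\sin t$ on $[0,\pi/4]$. For a Pauli sum $O=\sum_ac_aO_a$, sampling a term with probability proportional to $|c_a|$ multiplies $K$ by $\|c\|_1^2$.

To describe the algorithm, move all Clifford gates, including the preparation of $\rho$, to the end of the circuit. After renaming Paulis, the input is $|0\rangle=|0^n\rangle$ and $U=R_{P_L}(\theta_L)\cdots R_{P_1}(\theta_1)$. SRS then takes three steps.

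**Step (i): Splitting the rotations.** Expanding both sides shows that, for every operator $X$,

$$R_P(t)XR_P(t)^\dagger=\tfrac12e^{-itP}X+\tfrac12Xe^{itP}+\sin^2(t/2)\,(X+PXP). \tag{3}$$

The four weights sum to $2-\cos t$ and are even in $t$. For gate $j$, put $P=P_j$ and $t=s_j\delta_j$. Draw $(a_j,b_j)$ from

$$(e^{-itP},I),\quad(I,e^{-itP}),\quad(I,I),\quad(P,P)$$

with probabilities proportional to these weights.

For the offset, write $R_P(\mu_j)=\gamma_0I+\gamma_1P$, so that $|\gamma_0|\le1$ and $|\gamma_1|\le r_j/2$. Draw independent bits $e,e'$, each equal to 1 with probability $r_j/(2+r_j)$. Set

$$A_j=P^ea_j,\qquad B_j=P^{e'}b_j,\qquad w_j=(2-\cos\delta_j)\frac{\gamma_e\overline{\gamma_{e'}}}{\Pr(e)\Pr(e')}.$$

All gates are sampled independently. The weight $w=\prod_jw_j$ always satisfies $|w|^2\le K$.

Let $N=2L+1$ and $(G_1,\dots,G_N)=(A_1,\dots,A_L,O,B_L^\dagger,\dots,B_1^\dagger)$. With $Q_0=I$ and $Q_j=-iP_j$, the quantities to compute are

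$$\alpha_j=\langle0|G_N\cdots G_{j+1}\,Q_j\,G_j\cdots G_1|0\rangle,\qquad 0\le j\le L.$$

**Step (ii): Two sparse sweeps.** Once the branches in Step (i) are fixed, each factor has the form

$$G_t=\sqrt{1-\lambda_t}\,F_{t,0}+\xi_t\sqrt{\lambda_t}\,F_{t,1}. \tag{4}$$

The $F_{t,e}$ are Paulis up to phase, and neither they nor $\lambda_t\in[0,1]$ depend on $s$. Each $s_j$ occurs in at most one factor. The $\xi_t$ are therefore independent uniform signs, with dummy signs used for factors that contain no $s_j$.

Let $u_{t,e}\in\mathbb F_2^n$ be the bit flip performed by $F_{t,e}$, and define

$$(T_th)(x)=(1-\lambda_t)h(x+u_{t,0})+\lambda_th(x+u_{t,1}).$$

Fix a list size $M$. Starting from $\pi_0=\mathbf 1_{\{0\}}$ and $\psi_0=|0\rangle$, compute

$$\pi_t=\max(T_t\pi_{t-1}-d_t,\,0),\qquad \psi_t=\Pi_tG_t\psi_{t-1}. \tag{5}$$

Here $d_t$ is the $(M+1)$-th largest entry of $T_t\pi_{t-1}$, or zero if there is no such entry. The operator $\Pi_t$ projects onto the basis states in the support of $\pi_t$, of which there are at most $M$.

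Run the same procedure on $G_N^\dagger,\dots,G_1^\dagger$. This gives vectors $\chi_N=|0\rangle$ and $\chi_{t-1}=\Pi'_{t-1}G_t^\dagger\chi_t$. The two sweeps provide all the estimates

$$\alpha_j^{(M)}=\langle\chi_j|Q_j|\psi_j\rangle.$$

**Step (iii): Randomizing the list size.** Put $\Delta_j^0=\alpha_j^{(1)}$ and $\Delta_j^\ell=\alpha_j^{(2^\ell)}-\alpha_j^{(2^{\ell-1})}$ for $\ell\ge1$. Fix a cap $\Lambda$ and draw $\ell\ge0$ with probability $2^{-\ell-1}$. Return zero if $\ell>\Lambda$, and otherwise return

$$Y_j=2^{\ell+1}\,\mathrm{Re}(w\Delta_j^\ell). \tag{6}$$

The choice $\Lambda=n$ gives the unbiased version.

We next ask whether another representation could do substantially better. Take $r=0$. Call a simulator *oblivious* if it outputs

$$\hat f(s)=\mathbf a^{\mathsf T}\,\mathbf M_L(s_{\tau(L)})\cdots\mathbf M_1(s_{\tau(1)})\,\mathbf b, \tag{7}$$

where the order $\tau$, the *width* $D$, the vectors and the complex $D\times D$ matrices $\mathbf M_j(\pm1)$ are chosen without looking at $s$. They may depend arbitrarily on the circuit, on $\delta$ and on private randomness.

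Such a simulator updates a $D$-dimensional vector linearly, in any basis and any gate order. SPPS with a fixed budget is oblivious, with width equal to its number of samples. Frequency and weight truncation are also oblivious. So is the estimator of Theorem 2(b), with width polynomial in $K/\epsilon$ (Appendix B).

**Theorem 3 (Necessity of the squared-angle exponent).** *Let $k\ge2$ and $m\ge16k$ be even, and let $0<\sigma\le1/m$. There is an $(m+1)$-qubit circuit with all $\delta_j=\sigma$ and $\|\delta\|_2^2\le2m$ on which every oblivious simulator with error at most $e^{-6k}$ has expected width at least $\frac14(m/6k)^k$. Consequently:*

*(a) Fix $c\ge1$. If expected width $C(W)(nL/\epsilon)^c$ suffices for every error $\epsilon\in(0,1)$ and every instance with $\|\delta\|_2^2\le W$, then $C(W)\ge e^{\Omega_c(W)}$ as $W\to\infty$.*

*(b) Polynomial expected width suffices for error $1/L$ on all instances with $n\le L$ and $\|\delta\|_2^2\le W(L)$ if and only if $W(L)=O(\log L)$.*

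The three theorems are proved in Appendices A–C.

## 3 Consequences for Pre-training

The comparisons in this section are analytic. We first apply Theorem 2 to random initialization and the start of training.

**Corollary 4.** *In the setting of Section 2, let the initial angles be independent and symmetric about zero, with variances summing to $O(\log L)$. The objective and gradient can then be estimated without bias to error $\epsilon$ in expected time $\mathrm{poly}(n,L,1/\epsilon)$. Moreover, $T$ steps of gradient descent whose learning rates sum to $O((\log L)/L)$ can be reproduced, with Euclidean error $\epsilon$ in each iterate, in expected time $\mathrm{poly}(n,L,T,1/\epsilon)$.*

The proof is in Appendix D. For independent angles uniform on $[-L^{-1/2},L^{-1/2}]$, the guarantees for estimating $f$ compare as follows. The first three rows omit polynomial factors in $n$ and $L$. The SRS rows also include all $L$ derivatives, each to error $\epsilon$.

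| Method | Cost guarantee |
|---|---|
| SPPS [3] | $e^{\Theta(\sqrt L)}/\epsilon^2$ |
| Gate-by-gate stabilizer decompositions [6, 7, 8] | $e^{\Theta(\sqrt L)}\,\mathrm{poly}(1/\epsilon)$ |
| Small-angle truncation [5] | $L^{O(\log(1/\epsilon))}$ |
| SRS, unbiased | $O(n^3L/\epsilon^2)$ |
| SRS, bias allowed | $O(nL\epsilon^{-2}\log^2(2/\epsilon))$ |

The average over signs cannot be dropped unless $\mathsf{BPP}=\mathsf{BQP}$. Dividing every rotation into $q$ equal pieces preserves the unitary and divides $\|\theta\|_2^2$ by $q$. Thus every quantum circuit can be written with $\|\theta\|_2^2\le1$; see [17] for related worst-case hardness. For the same reason, $\|r\|_1$ cannot be replaced by $\|r\|_2^2$ in (2). Our training guarantee covers only a short initial stage.

Theorem 3 does not determine the best constant in the exponent. It also does not apply to algorithms whose sampling rule depends on the signs, and its hard circuits are easy for such algorithms. We leave open whether they can remove the exponential factor for all circuits at inverse-polynomial accuracy.

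## Appendix A: Proof of Theorem 1

We write $s^S=\prod_{j\in S}s_j$. These monomials are orthonormal.

Take qubits $0,\dots,L$, input $|+\rangle|0^L\rangle$, generators $P_j=Z_0Z_j$ and observable $X_0$. Put $\sigma=L^{-1/2}$. Every rotation branches, so a path is specified by its set $S$ of sine branches. Up to sign, it ends in $X_0Z_S$ if $|S|$ is even and in $Y_0Z_S$ otherwise. These strings are distinct. Odd paths contribute zero, and even paths contribute

$$h_S=(-1)^{|S|/2}s^S\sin^{|S|}\!\sigma\,\cos^{L-|S|}\!\sigma.$$

Let $p=\sin^2\sigma\in[1/(2L),1/L]$. By orthonormality, an estimator of size $M$ has squared error

$$\sum_S\mathbb E|z_S-1|^2\,|h_S|^2\ \ge\ \Big(\binom Lk-M\Big)p^k(1-p)^{L-k}.$$

Since $\binom Lk\ge(L/k)^k$ and $(1-p)^L\ge1/4$, we have $\binom Lkp^k(1-p)^{L-k}\ge\frac14(2k)^{-k}$. If $M<\frac12\binom Lk$, the squared error therefore exceeds $\frac18(2k)^{-k}$. For error $1/L$, take the largest even $k$ with $8(2k)^k\le L^2$, which is $\Theta(\log L/\log\log L)$. ∎

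## Appendix B: Proof of Theorem 2

**Lemma 5 (Reduction to amplitudes).** *For fixed $s$ and $\mu$, we have $g_j=\mathrm{Re}\,\mathbb E[w\alpha_j]$ for $0\le j\le L$.*

*Proof.* Let $\mathcal R_j$ be conjugation by $R_{P_j}(\theta_j)=R_{P_j}(\mu_j)R_{P_j}(s_j\delta_j)$. By (3) and the definition of $w_j$, we have $\mathcal R_j(X)=\mathbb E[w_jA_jXB_j^\dagger]$ for every operator $X$. Differentiating $\langle0|U^\dagger OU|0\rangle$ gives, for $j\ge1$,

$$g_j=\mathrm{Re}\,\mathrm{Tr}\Big[O\,\mathcal R_L\cdots\mathcal R_{j+1}\Big(Q_j\cdot\mathcal R_j\cdots\mathcal R_1(|0\rangle\langle0|)\Big)\Big].$$

For $j=0$, this formula is the definition of $f$. Substituting the independent decompositions proves the claim. ∎

**Lemma 6 (Sparse sweeps).** *Fix the branches in Step (i). Step (ii) takes time $O(nLM)$ and satisfies*

$$\mathbb E_s\big|\alpha_j-\alpha_j^{(M)}\big|^2\le\frac2{M+1}.$$

*It is exact when $M\ge2^n$. Moreover, $\mathbb E_s|\Delta_j^\ell|^2\le6\cdot2^{-\ell}$ for every $\ell\ge0$.*

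*Proof.* Each update handles at most $2M$ strings. Radix sorting and linear-time selection implement it in time $O(nM)$. The same bound holds for each inner product.

Let $e_1,\dots,e_N$ be independent bits with $\Pr(e_t=1)=\lambda_t$. Define the forward and backward walks

$$x_t=\sum_{i\le t}u_{i,e_i},\qquad y_t=\sum_{i>t}u_{i,e_i}.$$

The law of $x_t$ is $p_t=T_t\cdots T_1\pi_0$. Let $\bar p_t(x)$ be the probability that $x_t=x$ and that $x_i\in\mathrm{supp}\,\pi_i$ for all $i\le t$.

The map $T_t$ preserves total mass, and the subtraction in (5) removes mass at least $(M+1)d_t$. Hence $\sum_td_t\le1/(M+1)$. Pointwise,

$$p_t-\pi_t\le T_t(p_{t-1}-\pi_{t-1})+d_t.$$

Since $T_t$ takes convex combinations of entries, induction gives $p_t-\pi_t\le\sum_{i\le t}d_i$. Also $\bar p_t=\mathbf 1_{\mathrm{supp}\,\pi_t}\cdot T_t\bar p_{t-1}$, so a second induction gives $\bar p_t\ge\pi_t$. Therefore

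$$p_t(x)-\bar p_t(x)\le\frac1{M+1}\qquad\text{for all }t,x. \tag{8}$$

The same bound holds for the backward walk and its lists.

Now expand each factor using (4):

$$\alpha_j=\sum_{e\in\{0,1\}^N}\Big(\prod_t\xi_t^{e_t}\Big)\sqrt{\Pr(e)}\;\phi_e. \tag{9}$$

The number $\phi_e$ does not depend on the signs. It has modulus one if the walks *meet*, meaning that $x_j+y_j$ equals the bit flip of $Q_j$, and it is zero otherwise.

The estimate $\alpha_j^{(M)}$ keeps exactly the terms in which both walks remain in their lists until they reach position $j$. The lists do not depend on the signs. By orthonormality, the squared error is the probability that the walks meet and at least one has left its lists.

The two walks up to position $j$ use disjoint bits and are independent. Given the backward walk, meeting prescribes the value of $x_j$. By (8), the probability that the walks meet and the forward walk has left its lists is at most $1/(M+1)$. The symmetric argument and a union bound give $2/(M+1)$. If $M\ge2^n$, every $d_t$ vanishes and no nonzero term is lost.

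Finally, $\Delta_j^0$ is a partial sum of (9), so its second moment is at most one. For $\ell\ge1$, the difference $\Delta_j^\ell$ consists, up to signs, of the terms dropped at exactly one of the two list sizes. Its second moment is at most $2/2^\ell+2/2^{\ell-1}=6\cdot2^{-\ell}$. ∎

*Proof of Theorem 2.* Averaging (6) over $\ell$ telescopes to

$$\mathbb E[Y_j\mid s,\mu]=\mathrm{Re}\,\mathbb E\big[w\alpha_j^{(2^\Lambda)}\bigm|s,\mu\big].$$

The branches and $\ell$ are independent of $(s,\mu)$. The offset enters only through $w$, and $|w|^2\le K$ always. Thus, however $\mu$ depends on $s$, Lemma 6 gives

$$\mathbb E\,Y_j^2\le\sum_{\ell=0}^\Lambda2^{\ell+1}K\cdot6\cdot2^{-\ell}=12(\Lambda+1)K.$$

Level $\ell$ costs $O(nL2^\ell)$ and has probability $2^{-\ell-1}$. The expected time per sample is therefore $O(nL(\Lambda+1))$. For $\Lambda=n$ the last level is exact, and Lemma 5 proves (a).

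For general $\Lambda$, Jensen's inequality and Lemma 6 bound the mean squared bias by $2^{1-\Lambda}K$. An average of $N_s$ samples thus has squared error at most

$$12(\Lambda+1)K/N_s+2^{1-\Lambda}K.$$

Taking $\Lambda=\lceil\log_2(4K/\epsilon^2)\rceil$ and $N_s=\lceil24(\Lambda+1)K/\epsilon^2\rceil$ proves (b). ∎

**SRS is oblivious.** When $r=0$, the weight $w$ is constant. We have $\alpha_0^{(M)}=\langle b|O|a\rangle$, where

$$|a\rangle=\Pi'_LA_L\cdots\Pi'_1A_1\Pi'_0|0\rangle,\qquad |b\rangle=\Pi'_{L+1}B_L\cdots\Pi'_{N-1}B_1|0\rangle.$$

The projectors are independent of $s$ and have rank at most $M$. Updating $|a\rangle\langle b|$ gate by gate gives the form (7) with width $M^2$, in circuit order. Sums in a common order add widths, and taking a real part at most doubles the width. The estimator of part (b) therefore has width at most $4^{\Lambda+1}N_s=\mathrm{poly}(K/\epsilon)$.

## Appendix C: Proof of Theorem 3

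**The circuit.** Put $p=\sin^2\sigma$. Since $\sigma\le1/32$, we have $0.99\sigma^2\le p\le1/m^2$. Let $u$ be the least odd integer with $up\ge1$. Let $v=\lceil k/(m^2p)\rceil$ and $N_E=v\binom m2$. Then

$$1\le up\le1.01,\qquad vm^2p\ge k,\qquad N_Ep\le k. \tag{10}$$

Start qubits $0,\dots,m$ in $|+\rangle$. For each vertex $a\in\{1,\dots,m\}$, apply $u$ *vertex gates* with generator $Y_a$. Then, for each pair $a<b$, apply $v$ *edge gates* with generator $Z_0Z_aZ_b$. All angles are $\pm\sigma$, and $O=X_0$. By (10), $L=mu+N_E\le2m/\sigma^2$.

Let $\varphi_a$ be the total angle at vertex $a$, and let $\vartheta_{ab}$ be the total angle on edge $ab$. Then $f=\mathbb E_x\cos(\sum_{a<b}\vartheta_{ab}x_ax_b)$, where the $x_a\in\{\pm1\}$ are independent with means $-\sin\varphi_a$. Expanding gives

$$f=\sum_{|E|\text{ even}}(-1)^{|E|/2}s^E\sin^{|E|}\!\sigma\,\cos^{N_E-|E|}\!\sigma\prod_{a\in\partial E}(-\sin\varphi_a). \tag{11}$$

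Here $E$ ranges over sets of edge gates, and $\partial E$ is the set of vertices of odd degree in $E$. The function $\sin\varphi_a$ contains only odd monomials in the signs at vertex $a$. Each single sign has coefficient $\sin\sigma\cos^{u-1}\sigma$.

**The cut.** Fix the simulator's randomness and cut its order into a prefix and a suffix. Assign each vertex to the side holding most of its $u$ vertex gates. Moving the cut by one gate reassigns at most one vertex, so some cut assigns $m/2$ vertices to each side.

There are $vm^2/4$ edge gates joining vertices on opposite sides. At least half of these gates lie on a single side. Call that side 2, and call the joining gates on it *good*. Let $V_1$ and $V_2$ be the vertices assigned to sides 1 and 2.

Each vertex of $V_1$ meets at most $vm/2$ good gates. Let $V'\subseteq V_1$ consist of those meeting at least $vm/8$. Then

$$|V'|\frac{vm}2+\Big(\frac m2-|V'|\Big)\frac{vm}8\ge\frac{vm^2}8,$$

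so $|V'|\ge m/6$.

Arrange the Fourier coefficients of a function of $s$ in a matrix. Rows are indexed by sets of gates on side 1, and columns by sets on side 2. By (7), $\hat f$ is a sum of $D$ products of a function of side 1 and a function of side 2. Its matrix therefore has rank at most $D$. By Parseval's identity, $\mathbb E_s|f-\hat f|^2$ is the squared Frobenius distance between the matrices of $f$ and $\hat f$.

**A block-diagonal submatrix.** For each $k$-element set $S\subseteq V'$, select the following rows and columns.

- A row consists of one side-1 vertex gate at each $a\in S$. There are at least $(u/2)^k$ rows.
- A column consists of one good gate at each $a\in S$, with distinct endpoints in $V_2$, together with one side-2 vertex gate at each of those endpoints. Each successive good gate has at least $vm/8-vk\ge vm/16$ choices. There are thus at least $(vm/16)^k(u/2)^k$ columns.

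By (11), the entry of $f$ in a row for $S'$ and a column for $S$ vanishes unless $S'=S$. When $S'=S$, all entries are equal, and their square is

$$p^{3k}(1-p)^{N_E-k+2k(u-1)}\ge p^{3k}e^{-4k}.$$

This uses (10) and $1-p\ge e^{-1.01p}$.

The selected submatrix therefore has at least $J=(m/6k)^k$ diagonal blocks. Each has rank one, with squared singular value at least

$$e^{-4k}\Big(\frac{up}2\Big)^{2k}\Big(\frac{vmp}{16}\Big)^k\ge\beta:=\Big(\frac k{64e^4m}\Big)^k.$$

Note that $J\beta=(384e^4)^{-k}\ge e^{-10k}$.

If $D\le J/2$, the Eckart–Young theorem applied to this submatrix gives squared error at least $J\beta/2$. If $\mathbb ED\le J/4$, then $D\le J/2$ with probability at least one half. The overall squared error is then at least $e^{-10k}/4>e^{-12k}$. This proves the main claim.

**Part (a).** Take $m=2\lfloor W/4\rfloor$ and $\sigma=1/m$, so that $L\le2m^3$. Let $k$ be the largest even integer at most $m/(6e^{6c+1})$, and put $\epsilon=e^{-6k}$. For large $W$, the main claim gives

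$$\tfrac14e^{(6c+1)k}\le C(W)\big(2m^3(m+1)\big)^ce^{6ck}.$$

Hence $C(W)\ge e^k/\mathrm{poly}(m)=e^{\Omega_c(W)}$.

**Part (b).** Sufficiency follows from (2) and the width bound in Appendix B. For necessity, suppose that $W(L)/\log L\to\infty$ along a subsequence. Let $k$ and $m$ be the largest even integers at most $(\ln L)/6$ and $\min(W(L)/2,\ln^2L)$, respectively.

Take $\sigma=1/m$ and pad the circuit to $L$ rotations with zero angles. The padding does not affect the submatrix above. Since $1/L\le e^{-6k}$ and $m/k\to\infty$, the expected width is at least $\frac14(m/6k)^k=L^{\omega(1)}$ along this subsequence. ∎

## Appendix D: Proof of Corollary 4

Condition on the magnitudes $\delta_j$ of the initial angles. The signs are then independent and uniform, so Theorem 2 applies. Convexity gives $(1+y)^4\le1+40y$ on $[0,2]$, and hence $(2-\cos t)^4\le1+20t^2$. If $\sigma_j^2$ denotes the variance of angle $j$, it follows that

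$$\mathbb EK^2\le\exp\Big(20\sum_j\sigma_j^2+4\|r\|_1\Big).$$

Taking $r=0$ proves the first claim, as well as the SRS entries of the table.

For the second claim, let $H=\sum_t\eta_t$ be the total learning rate and take $r_j=H$. The parameter-shift rule gives $|\partial_jf|\le1$ and $|\partial_i\partial_jf|\le1$. Exact gradient descent therefore stays in the box (1), and $\nabla f$ is $L$-Lipschitz.

Run gradient descent with SRS gradients of Euclidean error $\epsilon'$, projecting onto the box after each step. Theorem 2 applies at every iterate because it allows adaptive offsets. Projection is nonexpansive and fixes the exact iterates. The root-mean-square distance $E_t$ between the two trajectories thus satisfies

$$E_{t+1}\le(1+L\eta_t)E_t+\eta_t\epsilon',\qquad E_0=0.$$

Hence $E_t\le He^{LH}\epsilon'$. Since $\|r\|_1=LH=O(\log L)$, both this factor and $\mathbb EK$ are polynomial in $L$. Choosing $\epsilon'=\epsilon/(1+He^{LH})$ completes the proof. ∎
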